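# How Much Smoothing Does Robust Sufficient Dimension Reduction Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimension reduction by $\alpha$-distance covariance is made robust by taking $\alpha<1$, and differentiable by adding a small constant $\eta$ to each squared distance. Its statistical theory concerns the maximizer of the criterion, whereas its algorithm finds a stationary point. For every $\alpha\in(0,1)$ and every structural dimension $d$, we find the exact power of the sample size below which $\eta$ is too small for the two to be equivalent. This exponent has transitions at $d=4$ and, for a single index, at $\alpha=1/4$. Below $\eta=n^{-4/(1-\alpha)}$, every fixed open set of subspaces contains polynomially many local maximizers. For a single index with $\alpha<1/4$, undersmoothed gradient flow asymptotically returns its own initial estimator.

## 1 Introduction

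Sufficient dimension reduction (SDR) replaces the predictor $X\in\mathbb R^p$ in a regression by $d<p$ linear combinations such that
$$Y\perp\!\!\!\perp X\mid\beta^TX .$$
Sheng and Yin (2013, 2016) estimate $\beta$ by maximizing the distance covariance of Székely, Rizzo and Bakirov (2007), and Wu and Chen (2021) compute the estimate from a smoothed criterion. The robust method rSDR of Huang, Yu and Zhang (2024) raises the distances to a power $\alpha<1$. Because $|u|^\alpha$ has an unbounded gradient, rSDR replaces it by $(|u|^2+\eta)^{\alpha/2}$. Those authors observe that small $\alpha$ produces many local optima. They prove convergence to the maximizer by assuming that it is the only stationary point nearby, as do Huang, Yu, Li and Zhang (2024). No rule for $\eta$ is given.

We ask how small $\eta$ may be before a stationary point can no longer stand in for the estimator. Table 1 gives the answer. Each property holds with probability tending to one if $\eta$ is a larger power of $n$ than the entry, and fails with probability tending to one if it is a smaller power. There is one exception: for $d=1$ and $\alpha\ge1/2$, we prove only that the uniqueness threshold is sufficient.

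**Table 1.** Thresholds in $\eta$ for the stationary points in a fixed neighborhood of the target.

| | Exactly one exists | All are within $o(n^{-1/2})$ of the maximizer | All are consistent |
|---|---|---|---|
| $d=1,\ \alpha\le1/4$ | $n^{-4/(3-2\alpha)}$ | $n^{-2/(1-2\alpha)}$ | $n^{-4/(1-\alpha)}$ |
| $d=1,\ \alpha>1/4$ | $n^{-4/(3-2\alpha)}$ | $n^{-3/(1-\alpha)}$ | $n^{-4/(1-\alpha)}$ |
| $d=2,3$ | $n^{-(4-4/d)/(1-\alpha)}$ | $n^{-3/(1-\alpha)}$ | $n^{-4/(1-\alpha)}$ |
| $d\ge4$ | $n^{-(4-4/d)/(1-\alpha)}$ | $n^{-(4-4/d)/(1-\alpha)}$ | $n^{-4/(1-\alpha)}$ |

For smooth losses, Mei, Bai and Montanari (2018) match empirical and population stationary points. Wang, Díaz and Jiang (2026) show that a benign population landscape need not carry over to nonsmooth empirical risks. We locate the transition between these behaviors for a criterion built from pairs of observations. The nearest analogue is the critical bandwidth for the modes of a density estimate (Mammen, Marron and Fisher, 1992).

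Several of our ingredients have earlier sources. Sherman (1993) treats global maximizers of U-processes by Hoeffding decomposition. Cusps create local optima in $\ell_p$ minimization (Ge, Jiang and Ye, 2011) and fractional Brownian limits in location problems (Prakasa Rao, 1968). The distinction between trapping by single defects and by many defects together comes from the physics of pinning (Larkin and Ovchinnikov, 1979).

Section 2 decomposes the criterion, and Section 3 proves the thresholds and their consequence for ascent methods. Section 4 gives examples, and Section 5 concludes.

### 1.1 Regularized distance covariance

Let $W_k=(X_k,Y_k)$, $k\le n$, be i.i.d., with $p$, $d$ and $\alpha\in(0,1)$ fixed. Put $\Delta_{kl}=X_k-X_l$, and let $B_{kl}$ be the double centering of the matrix $(|Y_k-Y_l|^\alpha)$. Its population version is
$$b(y,y')=|y-y'|^\alpha-E|y-Y|^\alpha-E|Y-y'|^\alpha+E|Y_1-Y_2|^\alpha .$$
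For a radial function $\rho$ on $\mathbb R^d$, define
$$F_n[\rho](\beta)=\frac1{n^2}\sum_{k\ne l}B_{kl}\,\rho(\beta^T\Delta_{kl}),\qquad F[\rho](\beta)=E\,b(Y_1,Y_2)\rho(\beta^T\Delta_{12}).$$
We write
$$\rho_h(u)=(|u|^2+h^2)^{\alpha/2},\qquad h=\sqrt\eta=n^{-\kappa},\qquad 0<\kappa\le\infty,$$
where $\kappa=\infty$ means $\eta=0$. The function $F[\rho_0]$ is the squared $\alpha$-distance covariance of $\beta^TX$ and $Y$. Up to an additive constant, rSDR maximizes $F_n[\rho_h]$ subject to $\beta^T\hat\Sigma\beta=I_d$, where $\hat\Sigma$ is the sample covariance.

### 1.2 Central space estimation in local coordinates

By affine equivariance, we take $EX=0$ and $\operatorname{Cov}X=I$, and let the target be the span of the first $d$ axes. Put $m=p-d$ and write $x=(x^{(1)},x^{(2)})\in\mathbb R^d\times\mathbb R^m$. Under the constraint, the criterion depends only on the span of $\beta$. We therefore use the coordinates $\theta\in\mathbb R^{m\times d}$, with the Frobenius norm, and set
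$$J_\theta=\begin{pmatrix}I_d\\ \theta\end{pmatrix},\qquad \hat\beta_\theta=J_\theta(J_\theta^T\hat\Sigma J_\theta)^{-1/2},$$
$$f_n(\theta)=F_n[\rho_h](\hat\beta_\theta),\qquad \phi_h(\theta)=F[\rho_h]\big(J_\theta(J_\theta^TJ_\theta)^{-1/2}\big).$$
Two assumptions hold throughout.

**(A1)** Given $Y=y$, $X$ has a positive smooth density $\pi_y$. The response $Y$ and each $M_j(Y)$ have moments of all orders, where $M_j(y)=\max_{i\le j}\sup_x(1+|x|)^j|\nabla^i\pi_y(x)|$.

**(A2)** $\nabla\phi_0(0)=0$, and $\nabla^2\phi_0(0)$ is negative definite.

Where stated, we also use the usual independence condition.

**(A3)** $X^{(2)}$ is independent of $(X^{(1)},Y)$.

Fix a closed ball $\mathcal N$ about $0$ on which $\nabla^2\phi_0$ is negative definite, and let $\hat\theta$ maximize $f_n$ over $\mathcal N$. Let $\mathcal S_n$ consist of the interior points of $\mathcal N$ that are local maximizers of $f_n$ or zeros of its gradient. Its diameter is denoted by $D_n$.

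"With high probability" (w.h.p.) means with probability tending to one. We write $\xi_n\prec a_n$ if $P(|\xi_n|>n^\epsilon a_n)=O(n^{-D})$ for all $\epsilon,D>0$. For example, $\max_k|X_k|\prec1$. Also, $B_{kl}-b(Y_k,Y_l)$ is $O(n^{-1/2})$ in every $L^\ell$, so its maximum over $k,l$ is $\prec n^{-1/2}$. Constants $c,C>0$ may change from line to line.

## 2 The Algorithm and Its Criterion

The rSDR algorithm starts from an inverse regression estimate and takes projected gradient steps that do not decrease $f_n$. Every stationary point is a fixed point of the iteration. To locate these points, we split the criterion into a smooth part and a rough part.

Let $P_k$ integrate $X_k$ against $\pi_{Y_k}$. For deterministic $\beta$, put
$$R_n[\rho](\beta)=\frac1{n^2}\sum_{k\ne l}B_{kl}(1-P_k)(1-P_l)\rho(\beta^T\Delta_{kl}),\qquad S_n=F_n-R_n .$$
Here $\beta$ ranges over a compact set $\mathcal K$ of full-rank matrices. We take its interior to contain $J_\theta$ and $\hat\beta_\theta$ whenever $\|\hat\Sigma-I\|\le1/2$ and $\theta$ lies in the bounded region considered. Bounds on derivatives in $\beta$ then pass to $\theta$ by the chain rule.

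All families below have Hölder constants that are $\prec$ a power of $n$. A union bound over a polynomial net therefore turns bounds on all moments into uniform $\prec$ bounds.

**Lemma 2.1.** *(a) $\|S_n[\rho]\|_{C^3(\mathcal K)}\prec\int|\rho|$ for integrable $\rho$, and $\|S_n[\rho_h]-F[\rho_0]\|_{C^3(\mathcal K)}\prec n^{-1/2}+h^\alpha$.*

*(b) W.h.p., $\tilde f_n(\theta)=S_n[\rho_h](\hat\beta_\theta)$ satisfies $-CI\le\nabla^2\tilde f_n\le-cI$ on $\mathcal N$. Its maximizer $\tilde\theta$ obeys*
$$\Big|\tilde\theta-\theta_h-\frac1n\sum_k\psi_h(W_k)\Big|\prec n^{-1}.\tag{1}$$
*Here $\theta_h\to0$ maximizes $\phi_h$ on $\mathcal N$, and the centered functions $\psi_h$ converge to $\psi_0$ in every $L^\ell$. Under (A3), $\theta_h=0$.*

*Proof.* (a) We have
$$P_l\rho(\beta^T\Delta_{kl})=\int\rho(u)\,\pi_{Y_l,\beta}(\beta^TX_k-u)\,du,$$
where $\pi_{y,\beta}$ is the conditional density of $\beta^TX$. Its Fourier transform is $\hat\pi_y(\beta\,\cdot)$. Hence it is a Schwartz function depending smoothly on $\beta$, with seminorms controlled by the $M_j(y)$. All derivatives in $\beta$ fall on this density, which gives the first bound. For $\rho=\rho_h$, they have moments bounded uniformly in $h$.

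After expanding $B_{kl}$ and discarding terms with repeated indices, $S_n[\rho_h]$ is a U-statistic of order four with mean $F[\rho_h]$, up to an error $\prec n^{-1}$. By Hoeffding's decomposition, it equals $F[\rho_h]$ plus a centered i.i.d. average plus a remainder $\prec n^{-1}$, all in $C^3$. Since $|\rho_h-\rho_0|\le h^\alpha$, the second bound follows.

(b) Part (a) and (A2) give the Hessian bounds and $|\tilde\theta-\theta_h|\prec n^{-1/2}$. Up to an error $\prec n^{-1}$, the matrix $\hat\Sigma-I$ is a centered i.i.d. average, and hence so is $\nabla\tilde f_n(\theta_h)$. Expanding $\nabla\tilde f_n(\tilde\theta)=0$ about $\theta_h$ gives (1). The summands converge because $\rho_h\to\rho_0$ uniformly and $\theta_h\to0$. Under (A3), $\Delta_{12}^{(2)}$ is symmetric and independent of $(\Delta_{12}^{(1)},Y_1,Y_2)$, so $\phi_h$ is even. ∎

**Lemma 2.2.** *Suppose that $|K(x)|\le C(1+|x|)^C\{\sigma+L(\beta^Tx)\}$, where $\beta\in\mathcal K$, $\|L\|_{L^2(\mathbb R^d)}\le\sigma$ and $\|L\|_\infty\le A$. Let $w_{kl}$ be functions of the responses with bounded moments of each order. For every deterministic set $\Pi$ of pairs $k\neq l$ and every $\ell\ge2$,*
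$$\Big\|\sum_{\Pi}w_{kl}(1-P_k)(1-P_l)K(\Delta_{kl})\Big\|_\ell\le C_\ell\big(|\Pi|^{1/2}\sigma+n^{2/\ell}A\big).$$

*Proof.* Given the responses, the summands $Q_{kl}$ are canonical kernels in independent variables. The Rosenthal inequality of Giné, Latała and Zinn (2000), with decoupling, bounds the conditional $\ell$th moment by a constant times
$$\Big(\sum EQ_{kl}^2\Big)^{\ell/2}+\sum_kE\Big(\sum_lP_lQ_{kl}^2\Big)^{\ell/2}+\sum_lE\Big(\sum_kP_kQ_{kl}^2\Big)^{\ell/2}+\sum E|Q_{kl}|^\ell .$$
By (A1), $P_lQ_{kl}^2/\sigma^2$, $P_kQ_{kl}^2/\sigma^2$ and $|Q_{kl}|/(\sigma+A)$ have bounded moments. After averaging over the responses, Minkowski's inequality bounds the first three terms by $C(|\Pi|\sigma^2)^{\ell/2}$. The last is at most $C|\Pi|(\sigma+A)^\ell$. ∎

In particular, $\sup_{\mathcal K}|R_n[\rho_h]|\prec n^{-1}$ for every $\kappa$, so $\hat\theta\in\mathcal S_n$ w.h.p. Next let $t$ be a negative power of $n$, and suppose that $|\nabla^i\rho(u)|\le C(|u|+t)^{\alpha-i}$ for $1\le i\le3$. Taking $L(u)=(|u|+t)^{\alpha-j}1_{|u|\le1}$ gives
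$$\sup_{\mathcal K}|\nabla^jR_n[\rho]|\prec n^{-1}+n^{-1}t^{\alpha-j+d/2}+n^{-2}t^{\alpha-j},\qquad j=1,2.\tag{2}$$
The second term reflects many nearly tied pairs, and the third a single one. The third dominates the second when $n^2t^d\le1$.

For $t\ge h$, let $\rho_h^t(u)=\rho_h(u)\chi(|u|/t)$, where $\chi$ is smooth, equals $0$ on $[0,1]$ and equals $1$ on $[2,\infty)$. Let $f_n^t$ be the corresponding criterion. Then (2) applies to $\rho_h^t$, and
$$\|S_n[\rho_h-\rho_h^t]\|_{C^3(\mathcal K)}\prec t^{d+\alpha}.\tag{3}$$

We must examine the rough part near the random point $\tilde\theta$, at scales far below its standard error. Call
$$\Theta=\vartheta_n+\frac1n\sum_k\psi(W_k)+n^{-1+\delta}\xi$$
an *anchor* if $\vartheta_n\to0$ is deterministic, $0<\delta<1/2$, $\xi$ is standard normal and independent of the data, and $\psi$ is centered. The function $\psi$ may depend on $n$, but must have bounded moments of each order. By (1), for every such $\delta$ there is an anchor with $|\Theta-\tilde\theta|\prec n^{-1+\delta}$.

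Put $\Gamma=\operatorname{Cov}\Theta$ and $\mathcal E_M=\{\vartheta_n+\Gamma^{1/2}x:|x|\le M\}$. These sets shrink to $0$, and $P(\Theta\notin\mathcal E_M)\le md/M^2$.

**Lemma 2.3.** *Let $I$ be a deterministic set of at least $\lambda n$ indices, with $\lambda>0$ fixed. The density of*
$$\Gamma^{-1/2}\Big(\frac1n\sum_{k\in I}\psi(W_k)+n^{-1+\delta}\xi\Big)$$
*is bounded and Lipschitz, uniformly in $n$. Consequently, if $\Xi(\theta)\ge0$ depends only on $\theta$ and the observations outside $I$, then*
$$E[\Xi(\Theta);\Theta\in\mathcal E_M]\le C_{\lambda,M}\sup_{\theta\in\mathcal E_M}E\,\Xi(\theta).\tag{4}$$

*Proof.* Let $\varphi$ and $V$ be the characteristic function and covariance of $\psi$, and let $\psi'$ be an independent copy. For $|\zeta|\le n^{1-\delta/2}$, we use $\cos x\le1-x^2/4$ on the event $|\psi-\psi'|\le n^{\delta/2}$ to get
$$|\varphi(\zeta/n)|^2=E\cos\frac{\langle\zeta,\psi-\psi'\rangle}{n}\le1-\frac{\zeta^TV\zeta}{2n^2}+O(n^{-2}).$$
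In this range, the sum in parentheses therefore has characteristic function of modulus at most $Ce^{-\lambda\zeta^T\Gamma\zeta/4}$. Outside it, the factor due to $\xi$ has a superpolynomially small integral, even with a polynomial weight. Fourier inversion bounds the density and its gradient. Conditioning on the observations outside $I$ gives (4). ∎

## 3 Consistency Theory

Two mechanisms create spurious maximizers. In the first, $m$ pairs with negative weights are tied by the same projection.

**Proposition 3.1.** *Suppose that $0\le a<\min(1,2/d)$ and $2/d<(2-a)/(1-\alpha)<\kappa$. If $a>0$, let $r=n^{-a}$ and let $\Theta$ be an anchor with $|\Theta-\tilde\theta|\prec r$. If $a=0$, let $\Theta\in\mathbb R^{m\times d}$ and $r>0$ be fixed. Then w.h.p. $f_n$ has at least $c(n^2r^d)^m$ local maximizers within distance $2r$ of $\Theta$.*

*Proof.* Put $t=n^{-(2-a)/(1-\alpha)}$, so that $n^{-2}t^{\alpha-1}=n^{-a}$ and $n^2t^d\to0$. By Lemma 2.1, (2) and (3),
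$$\sup_{|\theta-\Theta|\le2r}|\nabla f_n^t(\theta)|\prec n^{-a}.\tag{5}$$

The variable $b(Y_1,Y_2)$ has mean zero, and it is not identically zero by (A2). Hence $P(b(Y_1,Y_2)\le-c_0)>0$ for some $c_0>0$. Choose disjoint index sets $I_j,I_j'$, $j\le m$, each of size $\lfloor n/(4m)\rfloor$. Say that $(k,l)\in I_j\times I_j'$ has *type $j$ at $\theta$* if
$$b(Y_k,Y_l)\le-c_0,\qquad|\Delta_{kl}^{(2)}-e_j|\le\frac1{2m},\qquad|J_\theta^T\Delta_{kl}|\le\frac r{2m}.$$
For deterministic bounded $\theta$, (A1) shows that the number of such pairs has mean of exact order $n^2r^d\to\infty$ and variance $O(n^2r^d+n^3r^{2d})$. Half of the sample is unused. By Chebyshev's inequality, and (4) when $a>0$, there are w.h.p. at least $cn^2r^d$ pairs of each type at $\Theta$.

A *candidate* at $\theta$ consists of one pair of each type, with differences $\Delta_1,\dots,\Delta_m$. The matrix with columns $\Delta_j^{(2)}$ is within $1/2$ of the identity. Thus a unique $\theta^*$ solves $J_{\theta^*}^T\Delta_j=0$ for all $j$, and $|\theta^*-\theta|\le r$. Call the candidate *bad* if some further unordered pair satisfies $|J_{\theta^*}^T\Delta_{kl}|\le C_1t$, where $C_1$ is a large constant.

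These $m+1$ pairs form a forest on the indices. Their differences therefore have a bounded, rapidly decreasing joint density. For deterministic $\theta$, each such configuration has probability at most $Cr^{md}t^d$. It involves at most $2m+2$ observations, so (4) applies term by term. The number of bad candidates at $\Theta$ is consequently $O_P(n^{2m+2}r^{md}t^d)=o_P((n^2r^d)^m)$.

Take a good candidate, and choose a power $w$ of $n$ with $h\le w\le tn^{-c}$. On the ball $|\theta-\theta^*|\le w$, its own pairs satisfy $|\hat\beta_\theta^T\Delta|\le t$, and all other pairs satisfy $|\hat\beta_\theta^T\Delta|\ge2t$. On this ball,
$$f_n(\theta)=f_n^t(\theta)+\frac2{n^2}\sum_{j=1}^mB_j\,\rho_h(\hat\beta_\theta^T\Delta_j),\qquad B_j\le-c_0/2 .$$
Each term in the sum is largest at $\theta^*$. At any boundary point, some $j$ has $|\hat\beta_\theta^T\Delta_j|\ge cw$. Since $h\le w$, the last term of the display falls by at least
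$$cn^{-2}w^\alpha=cn^{-a}w\,(t/w)^{1-\alpha}.$$
By (5), this exceeds the variation of $f_n^t$, so the open ball contains a local maximizer. Different good candidates have disjoint balls, because their sets of nearly tied pairs differ. ∎

In the second mechanism, many nearly tied pairs add up to a Gaussian field.

**Proposition 3.2.** *Let $d=1$, $\alpha<1/2$ and $2/(3-2\alpha)<\kappa'<\min(\kappa,2)$. Put $H=\alpha+1/2$, $s=n^{-\kappa'}$ and $g=n^{-1}s^{H-1}$. If $\Theta$ is an anchor with $|\Theta-\tilde\theta|=o_P(g)$, then*
$$\frac{f_n(\Theta+sz)-f_n(\Theta)}{sg}\Rightarrow G(z)$$
*in the space of continuous functions on $\{|z|\le1\}$. The field $G$ is Gaussian and $H$-self-similar, with stationary increments. Almost surely, it is negative on some sphere about $0$ of radius less than one.*

*Proof.* *Step 1: reduction.* For a set $\Pi$ of pairs, define
$$U_\theta^\Pi(z)=\frac1{ns^H}\sum_\Pi b(Y_k,Y_l)(1-P_k)(1-P_l)\big\{|J_{\theta+sz}^T\Delta_{kl}|^\alpha-|J_\theta^T\Delta_{kl}|^\alpha\big\},$$
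and omit $\Pi$ when it contains all pairs. Since $\big||u+v|^\alpha-|u|^\alpha\big|\le C|v|(|u|+|v|)^{\alpha-1}$, Lemma 2.2 applies to the increments, with $L(u)=t(|u|+t)^{\alpha-1}$ and $t=s|z-z'|$. It gives
$$\|U_\theta^\Pi(z)-U_\theta^\Pi(z')\|_\ell\le C_\ell\big(|\Pi|^{1/2}/n+n^{-1+2/\ell}s^{-1/2}\big)|z-z'|^\alpha .$$
The second term in parentheses tends to zero for large $\ell$, because $\kappa'<2$. Kolmogorov's criterion gives tightness and, uniformly in deterministic $\theta\in\mathcal N$,
$$E\|U_\theta^\Pi\|_\infty\le C|\Pi|^{1/2}/n+o(1).\tag{6}$$

With $\Lambda(\theta)=(J_\theta^T\hat\Sigma J_\theta)^{-\alpha/2}$, homogeneity gives
$$f_n(\theta)=\tilde f_n(\theta)+R_n[\rho_h-\rho_0](\hat\beta_\theta)+\Lambda(\theta)R_n[\rho_0](J_\theta).$$
The increment of the first term is $O_P(s|\Theta-\tilde\theta|+s^2)=o_P(sg)$, since $s=o(g)$. For the second term, $|\rho_h-\rho_0|\le Ch^2(|u|+h)^{\alpha-2}$, so Lemma 2.2 makes it $\prec n^{-1}h^H+n^{-2}h^\alpha$. This is smaller than $sg$ by a power of $n$.

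In the third term, $\Lambda(\Theta)\to1$ in probability, and the variation of $\Lambda$ contributes $\prec s/n$. Replacing $B_{kl}$ by $b(Y_k,Y_l)$ changes its increment by $\prec n^{-1/2}sg$, again by Lemma 2.2. It therefore suffices to prove $U_\Theta\Rightarrow G$.

*Step 2: deterministic centers.* Let $\theta_n\to0$. Let $\mu(u,x)$, for $(u,x)\in\mathbb R\times\mathbb R^m$, be the density of the measure $E[b(Y_1,Y_2)^2;\Delta_{12}\in\cdot\,]$. It is positive, continuous and rapidly decreasing. Define
$$G(z)=\sqrt2\iint\big(|v+z^Tx|^\alpha-|v|^\alpha\big)\,\mathbb W(dv,dx),$$
where $\mathbb W$ is Gaussian white noise with intensity $\mu(0,x)\,dv\,dx$. In each summand of $U_{\theta_n}$, the terms containing $P_k$ or $P_l$ are $O(s)=o(s^H)$ in every $L^\ell$. In the remaining term, substitute $J_{\theta_n}^T\Delta=sv$. Dominated convergence then shows that the covariances of $U_{\theta_n}$ tend to those of $G$.

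A linear combination of values of $U_{\theta_n}$ has the form $n^{-1}s^{-H}\sum Q_{kl}$, with $Q$ symmetric and canonical. With $T_k=J_{\theta_n}^TX_k$, we have
$$|Q_{12}|\le s\,\omega_1\omega_2\{1+L(T_1-T_2)\},\qquad L(u)=(|u|+s)^{\alpha-1}1_{|u|\le1},$$
where $\omega_k$ is a polynomial in $|X_k|$, $|Y_k|$ and some $M_j(Y_k)$. The measures $E[\omega_1^i;T_1\in du]$ are finite and have bounded densities. Therefore
$$EQ_{12}^4\le Cs^{4H-1},\qquad EQ_{12}^2Q_{13}^2\le Cs^{4H},\qquad|EQ_{12}Q_{23}Q_{34}Q_{41}|\le Cs^{2H+2}.$$
For the last bound, the kernel $1+L(u-u')$ has operator norm $O(1)$ and squared Hilbert–Schmidt norm $O(s^{2\alpha-1})$ with respect to these measures.

After multiplication by $n^{-2}$, $n^{-1}$ and $1$ respectively, the three bounds are $o(s^{4H})$. Hence, when the limiting variance is positive, the standardized fourth moment tends to $3$.

A standardized canonical U-statistic of i.i.d. data whose fourth moment tends to $3$ is asymptotically normal (de Jong, 1987). Two such statistics of different orders converge jointly to independent normals (Döbler and Peccati, 2017). Thus $U_{\theta_n}\Rightarrow G$, asymptotically independently of $\Gamma^{-1/2}n^{-1}\sum_k\psi(W_k)$. The fourth moment condition holds for this last sum because its variance is bounded and its terms are at most $n^{-\delta}|\psi(W_k)|$.

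*Step 3: the random center.* Let $I$ contain $\lceil\lambda n\rceil$ indices, with $\lambda<1/4$, and let $\Pi_0$ be the pairs avoiding $I$. Put $Z=\Gamma^{-1/2}n^{-1}\sum_{k\notin I}\psi(W_k)$, and let $q_n$ be the density in Lemma 2.3. For a bounded continuous functional $\Phi$ with $E\Phi((1-\lambda)G)=0$,
$$E[\Phi(U_\Theta^{\Pi_0});\Theta\in\mathcal E_M]=\int_{|x|\le M}E\big[\Phi\big(U^{\Pi_0}_{\vartheta_n+\Gamma^{1/2}x}\big)\,q_n(x-Z)\big]\,dx .$$
Along subsequences, $Z$ converges in law and $q_n$ converges locally uniformly. By Step 2, the bounded integrand tends to zero. Letting $M\to\infty$ gives $U_\Theta^{\Pi_0}\Rightarrow(1-\lambda)G$.

Divide the indices outside $I$ into two sets of size at least $n/3$. Each of the $O(\lambda n^2)$ remaining pairs avoids one of these sets. By (4) and (6),
$$E[\|U_\Theta-U_\Theta^{\Pi_0}\|_\infty;\Theta\in\mathcal E_M]\le C_M\sqrt\lambda+o(1),$$
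with $C_M$ independent of $\lambda$. Letting $\lambda\to0$ and then $M\to\infty$ proves the convergence.

*Step 4: a negative sphere.* The function
$$z\mapsto-\iint\big(|v+z^Tx|^\alpha-|v|^\alpha\big)e^{-v^2}\mu(0,x)\,dv\,dx$$
belongs to the Cameron–Martin space of $G$, and hence to its support. It is negative for $z\ne0$, because shifting a centered normal variable increases its absolute moments. So $G$ is negative on the unit sphere with positive probability.

The fields $2^{jH}G(2^{-j}\cdot)$ form a stationary Gaussian sequence. Since $EG(z)^2$ is $C^1$ and homogeneous of degree $2H$, their covariances at lag $j$ are $O(2^{-jH}+2^{-j(1-H)})$. The sequence is therefore ergodic. Almost surely, infinitely many of its members are negative on the unit sphere. ∎

To state the main result, define
$$\kappa_u=\begin{cases}\dfrac2{3-2\alpha},&d=1,\\[2mm]\dfrac{2-2/d}{1-\alpha},&d\ge2,\end{cases}\qquad\gamma=\Big[\min\Big\{1,\ 1+\kappa\big(\alpha-1+\tfrac d2\big),\ 2-\kappa(1-\alpha)\Big\}\Big]_+,$$
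with $\gamma=0$ when $\kappa=\infty$.

**Theorem 3.3.** *For each $\epsilon>0$, the following statements hold w.h.p.*

*(a) $D_n\le n^{-\gamma+\epsilon}$.*

*(b) If $\kappa<\kappa_u$, then $\mathcal S_n=\{\hat\theta\}$.*

*(c) Suppose that $\kappa>\kappa_u$ and $\gamma<1$. (The second condition follows from the first unless $d=1$ and $\alpha\ge1/2$.) Then $\mathcal N$ contains at least $n^{m(\min(d\kappa,2)-d\gamma)-\epsilon}$ local maximizers, two of which are at distance at least $n^{-\gamma-\epsilon}$.*

*(d) If $\kappa>2/(1-\alpha)$, any fixed nonempty open set of $d$-dimensional subspaces contains at least $cn^{2(p-d)}$ local maximizers.*

*Proof.* (a) We may assume $\kappa<\infty$. At a stationary point $\theta$, the gradients of the smooth and rough parts cancel. Since $c|\theta-\tilde\theta|\le|\nabla\tilde f_n(\theta)|$, the claim follows from (2) with $j=1$ and $t=h$.

(b) If $d=1$, the bound (2) with $j=2$ and $t=h$ is a negative power of $n$. Hence $f_n$ is strictly concave on $\mathcal N$.

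Let $d\ge2$. Choose $\delta\in(0,\alpha/4)$ with $2-\kappa(1-\alpha)>2/d+2\delta$, and put $t=n^{-2/d-\delta}$. Then
$$n^2t^d\to0,\qquad n^{-2}t^{\alpha-2}\le n^{-\alpha/2},\qquad n^{-2}h^{\alpha-1}\le tn^{-\delta}.$$
If $h\ge t$, then (2) with this $t$ again gives strict concavity. Suppose that $h<t$. By (2) and (3), $f_n^t$ is strongly concave on $\mathcal N$, with an interior maximizer $\bar\theta$. Lemma 2.2 with $L(u)=(|u|+h)^{\alpha-1}1_{|u|\le2t}$, together with (3), gives
$$\sup_{\mathcal N}|\nabla(f_n-f_n^t)|\prec t^{d+\alpha}+n^{-1}t^{\alpha-1+d/2}+n^{-2}h^{\alpha-1}\le3tn^{-\delta}.$$
So $\mathcal S_n$ lies in the open ball of radius $tn^{-\delta/2}$ about $\bar\theta$. We claim that, for any constant $C_1$, w.h.p.
$$|J_{\bar\theta}^T\Delta_{kl}|>C_1t\quad\text{for all }k\ne l.\tag{7}$$
For large $C_1$, this implies that $f_n=f_n^t$ on that ball, which proves (b).

To prove (7), fix a small $\epsilon'>0$. Let $\mathcal G$ be the set of samples for which:

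- $\|\hat\Sigma-I\|\le1/2$, and $\nabla^2f_n^t\le-cI$ on $\mathcal N$ with $\bar\theta$ interior;
- all $|X_k|$, all $|B_{kl}|$, and the first two derivatives of $F_n[\rho_h^t]$ on $\mathcal K$ are at most $n^{\epsilon'}$;
- $\sum_l(|z-\beta^TX_l|+t)^{\alpha-2}\le n^{\epsilon'}(n+t^{\alpha-2})$ for all $\beta\in\mathcal K$ and $|z|\le n$.

The summands in the last condition are at most $t^{\alpha-2}$, and have bounded means because $2-\alpha<d$. Chernoff's inequality and a net therefore give $P(\mathcal G)\to1$.

Consider two samples in $\mathcal G$ that differ only in $X_k^{(1)}$, which takes the values $x$ and $x'$. Their covariance matrices differ by at most $Cn^{\epsilon'-1}|x-x'|$. Differentiate the terms involving $k$ along the segment from $x$ to $x'$. By the conditions above, the two gradients of $f_n^t$ differ uniformly by at most
$$n^{C\epsilon'}(n^{-1}+n^{-2}t^{\alpha-2})|x-x'|.$$
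For small $\epsilon'$, strong concavity gives $|\bar\theta(x)-\bar\theta(x')|\le n^{-\alpha/4}|x-x'|$. Thus, on $\mathcal G$, the map
$$x\mapsto J_{\bar\theta(x)}^T\Delta_{kl}=x-X_l^{(1)}+\bar\theta(x)^T\Delta_{kl}^{(2)}$$
shrinks distances by a factor of at most two. The values of $x$ that violate (7) for this pair form a set of diameter at most $4C_1t$. By (A1), a violation on $\mathcal G$ has probability $O(t^d)$. Summing over pairs proves (7).

(c) Suppose first that $\kappa>2/d$, as is automatic for $d\ge2$. Then $\gamma=[2-\kappa(1-\alpha)]_+<\min(1,2/d)$, and every $a$ slightly larger than $\gamma$ satisfies the hypotheses of Proposition 3.1. Take an anchor with $|\Theta-\tilde\theta|\prec r=n^{-a}$. Apply the proposition at $\Theta\pm v$, where $v$ is deterministic and $|v|=3r$. This gives $cn^{m(2-da)}$ local maximizers, two of them at distance at least $2r$. Now take $a$ close to $\gamma$.

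In the remaining case, $d=1$, $\kappa\le2$ and $\alpha<1/2$, and $\gamma=1-\kappa(1/2-\alpha)$. Use Proposition 3.2, with $r=g/\log n$ and an anchor satisfying $|\Theta-\tilde\theta|=o_P(g)$. For every deterministic sequence with $|v|\le r$, the ball of radius $s$ about $\Theta+v$ contains a local maximizer w.h.p. Indeed, being negative on some sphere is an open condition that $G$ satisfies almost surely.

Since the sequence is arbitrary, the probability tends to one uniformly in $v$. A grid of spacing $3s$ and Markov's inequality give $c(r/s)^m$ local maximizers. Two opposite shifts give a distance of at least $r$. Now take $\kappa'$ close to $\kappa$.

(d) Our coordinates cover a dense open set of subspaces. Apply Proposition 3.1 with $a=0$. ∎

**Corollary 3.4.** *Let*
$$\kappa_s=\begin{cases}1/(1-2\alpha),&d=1\text{ and }\alpha\le1/4,\\ \max\{3/2,\ 2-2/d\}/(1-\alpha),&\text{otherwise}.\end{cases}$$
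*In probability, $\sqrt nD_n\to0$ if $\kappa<\kappa_s$, and $\sqrt nD_n\to\infty$ if $\kappa>\kappa_s$. Under (A3), $\sqrt n\,\hat\theta\Rightarrow N(0,\operatorname{Cov}\psi_0)$ for every $\kappa$. Thus all points of $\mathcal S_n$ share this limit when $\kappa<\kappa_s$, whereas some local maximizer is not $\sqrt n$-consistent when $\kappa>\kappa_s$.*

*Proof.* The number $\kappa_s$ is the larger of $\kappa_u$ and the value of $\kappa$ at which $\gamma=1/2$. The first claim therefore follows from Theorem 3.3.

For the second, we argue as in Sherman (1993). We have
$$c|\hat\theta-\tilde\theta|^2\le R_n[\rho_h](\hat\beta_{\hat\theta})-R_n[\rho_h](\hat\beta_{\tilde\theta})\prec n^{-1}.$$
The functions $\rho_h$ are uniformly $\alpha$-Hölder. By Lemma 2.2 with $L=0$, increments of $R_n[\rho_h]$ over distances at most $n^{-1/3}$ are $\prec n^{-1-\alpha/3}$. Inserting this bound gives $\hat\theta-\tilde\theta=o_P(n^{-1/2})$, and (1) completes the proof. ∎

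### 3.1 Convergence analysis

An ascent method might avoid the spurious maximizers. For a single index and $\alpha<1/4$, gradient flow does not.

**Theorem 3.5.** *Assume (A3), $d=1$ and $\alpha<1/4$. Let $\check\theta=n^{-1}\sum_k\psi(W_k)+O_P(n^{-1})$ be an initial estimator, where $\psi$ is centered and has all moments. Start from $\theta^{(0)}=\check\theta+n^{-3/4}\xi$, where $\xi$ is an independent standard normal vector.*

*(a) If $\kappa<1/(1-2\alpha)$, every accumulation point of the gradient flow of $f_n$ is $\hat\theta+o_P(n^{-1/2})$.*

*(b) If $\kappa>1/(1-2\alpha)$, fix $\kappa'$ with $1/(1-2\alpha)<\kappa'<\min(\kappa,2)$. W.h.p., every continuous path from $\theta^{(0)}$ along which $f_n$ does not decrease stays within $n^{-\kappa'}$ of $\theta^{(0)}$. The same holds for ascent sequences whose steps are bounded by a deterministic $o(n^{-\kappa'})$. The output is therefore $\check\theta+o_P(n^{-1/2})$.*

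*Proof.* (a) Since $f_n\to\phi_0$ uniformly and $\theta^{(0)}\to0$, w.h.p. $f_n(\theta^{(0)})$ exceeds the maximum of $f_n$ on $\partial\mathcal N$. The flow stays in $\mathcal N$, and its accumulation points belong to $\mathcal S_n$. Corollary 3.4 applies.

(b) Dropping the $O_P(n^{-1})$ remainder turns $\theta^{(0)}$ into an anchor $\Theta$. Given the data, both are normal with standard deviation $n^{-3/4}$, and their means differ by $O_P(n^{-1})$. Their joint laws with the data are thus at total variation distance $o(1)$.

By (1), $|\Theta-\tilde\theta|=O_P(n^{-1/2})$, while $g=n^{-1+\kappa'(1/2-\alpha)}\gg n^{-1/2}$. So Proposition 3.2 applies. The functions that are negative on some closed annulus of width $\epsilon$ about $0$ in the unit ball form an open set. Its probability under the law of $G$ tends to one as $\epsilon\to0$. On the corresponding annulus about $\theta^{(0)}$, we have $f_n<f_n(\theta^{(0)})$. No ascent path can enter this annulus, and no step shorter than $\epsilon n^{-\kappa'}$ can cross it. ∎

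## 4 Examples

Let $X$ be standard normal, and let $Y$ be a nonconstant polynomial in $X^{(1)}$ plus independent normal noise. Then (A3) holds.

To verify (A1), note that the density of $Y$ is at least $ce^{-Cy^2}$. Hence $\pi_y(x)\le Ce^{-|x|^2/4}$ for $|x|\ge C(1+|y|)$. In the remaining region, $\log\pi_y$ has a Lipschitz constant that is polynomial in $|y|$. Since $\pi_y$ integrates to one, it is bounded there by a polynomial in $|y|$. Derivatives contribute only polynomial factors.

To verify (A2), put
$$\Psi(t)=\int|\operatorname{Cov}(e^{it^TX^{(1)}},e^{iuY})|^2\,|u|^{-1-\alpha}\,du,\qquad A_\theta=(I+\theta^T\theta)^{-1/2}.$$
Suppose that $\Psi$ is radial. This is automatic for $d=1$, and it holds in every dimension for the link $|X^{(1)}|^2$. The Fourier formula for distance covariance and (A3) give
$$\phi_0(\theta)\le c_{d,\alpha}\int\frac{\Psi(A_\theta t)}{|t|^{d+\alpha}}\,dt=\phi_0(0)\,E|A_\theta\omega|^\alpha=\phi_0(0)\Big(1-\frac{\alpha|\theta|^2}{2d}+O(|\theta|^4)\Big),$$
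where $\omega$ is uniform on the unit sphere. Since $\phi_0(0)>0$, (A2) follows. Every row of Table 1 therefore occurs with normal predictors and no outliers.

In the linear single-index model, least squares and sliced inverse regression with fixed slices are smooth functions of sample means. Both qualify as initial estimators in Theorem 3.5. For $d=1$ and $\alpha=0.2$, the values used in the mussel analysis of Huang, Yu and Zhang (2024), the three thresholds in $\eta$ are $n^{-20/13}$, $n^{-10/3}$ and $n^{-5}$.

## 5 Discussion

Under the usual independence condition, a polynomially small $\eta$ has no first-order effect on the maximizer, yet it decides whether stationary points behave like the maximizer. This effect is specific to the robust range $\alpha<1$. For $1\le\alpha<2$ we have $|\nabla\rho_h(u)|\le C(1+|u|)$, and the proof of Theorem 3.3(a) gives $D_n\prec n^{-1}$ for every finite $\kappa$.

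Theorem 3.3 also suggests a default when $\alpha$ is tuned over a grid. The choice $\eta=n^{-4/3}$ gives a unique stationary point in $\mathcal N$ w.h.p. for every $\alpha\in(0,1)$ and every $d$, and no smaller power of $n$ does so for all of them.

The results determine exponents, not the behavior at the thresholds. For $d=1$ and $\alpha\ge1/2$, we have not decided uniqueness when $2/(3-2\alpha)\le\kappa\le1/(1-\alpha)$, although there all stationary points in $\mathcal N$ lie within $n^{-1+\epsilon}$ of each other. Finally, Theorem 3.5(b) concerns flows and short steps. A line search that tries long steps may cross the barriers.
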